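# Attitude Control by Folding Alone: Reachable Sets and the Least Number of Folds in Torque-Free Flight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers for foldable quadrotors usually treat a change of configuration as a disturbance. This article determines what the change itself can achieve. We consider torque-free flight with nonzero angular momentum, instantaneous folds that conserve this momentum, and no limit on the maneuver time. We first prove that the switching signal alone steers any attitude exactly to any other, under any dwell time, if and only if the configurations share neither a principal axis nor a central circular section of their ellipsoids of gyration. Two generic configurations are therefore enough. Next, for two configurations whose inverse inertias are linearly independent together with the identity, we find the least number of folds for almost every pair of attitudes. It does not depend on the dwell time, and up to the sense of the spin it is given by a staircase in a convex planar set. With exact measurements, unknown inertia costs at most two more folds for almost every pair. Finally, if both configurations are also triaxial, one common signal steers any finite fleet arbitrarily close to its targets, from almost all initial attitudes, with no more folds than its hardest member needs.

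## I. Introduction

Foldable quadrotors (FQrs) change shape in flight to pass through narrow openings [1], [2]. Each fold changes the inertia and hence the attitude motion. Patnaik and Zhang [1] model this as a switched system, impose dwell-time conditions so that the rotors can absorb each change, and plan the switching accordingly. Their formulation raises a converse question: how much authority over the attitude does the switching signal itself have? The answer tells a planner what folding can accomplish without the rotors, and what badly timed folds can do when the rotors are off.

Related maneuvers have been studied as inertial morphing. Changes of inertia can start and stop intermediate-axis flips [3], and the change of stability has been observed in microgravity [4]. The closest work is that of Ostanin and Sperl [5], who compute reorientations by numerical optimal control of a continuously varying inertia. Predictive control has been applied to a jumping robot [6]. Analytical results cover particular diving maneuvers [7] and slow separatrix crossing [8]. To our knowledge, these works give neither a criterion for which shapes can reach which attitudes nor the number of shape changes required.

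Geometric control offers a general test, recurrence together with a Lie rank condition [9]. That test does not count switchings or allow for a dwell time. Counts are known for alternating rotations about two fixed axes [10], but there each mode is a rigid rotation rather than a nonlinear Euler flow. Ensembles of rigid bodies have been steered by a common torque [11].

This article settles both questions for torque-free flight with nonzero angular momentum and unrestricted maneuver time. Proposition 6 gives an exact reachability criterion for any finite set of configurations. Proposition 8 gives the least number of folds for two independent configurations (Assumption 2) and almost every pair of attitudes. We treat three scenarios: a known model, unknown inertia with exact measurements, and hinges of finite speed. The main tools are Montgomery's phase formula [12] and Brickman's convexity theorem [13].

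Section II states the problem and Section III gives the definitions. Section IV analyzes the three scenarios. Section V treats small folds, prescribed arrival times and fleets. Section VI gives examples, and Section VII concludes.

## II. Problem Statement

Let $R\in\mathsf{SO}(3)$ be the attitude, and let $H_p\succ0$ be the inertia in configuration $p$ of a finite set $\mathcal P$. No external torque acts, and the rotors carry no net angular momentum. The spatial angular momentum is then a constant $\mu n$, with $|n|=1$. We assume $\mu>0$ and put $J_p=\mu H_p^{-1}$. For a switching signal $\sigma$,

$$\dot R=R\hat\Omega,\qquad \Omega=J_\sigma L,\qquad L=R^Tn\in S^2, \tag{1}$$

where $\hat xy=x\times y$. Consequently

$$\dot L=L\times J_\sigma L. \tag{2}$$

Between folds this is the model of [1] with zero torque. At a fold, $R$ and $L$ are continuous and $\Omega$ jumps, as conservation of momentum requires.

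*Remark 1.* For a mechanism with one shape variable $s$, the momentum of the moving arms is accounted for by a standard choice of frame [14]. In a hub frame $R_h$, the angular momentum is $H_h(s)\Omega_h+a(s)\dot s$. Let $O(s)\in\mathsf{SO}(3)$ solve $O'=\widehat{H_h^{-1}a}\,O$. Then $R=R_hO(s)$ obeys (1) with inertia $O^TH_hO$, at any folding speed.

A *$\tau$-schedule with $k$ folds* holds configurations $p_0,\dots,p_k$ in turn, each for a time at least $\tau\ge0$. We ask when such a schedule takes $R_0$ to $R_1$, and how small $k$ can be.

We say that $R$ *lies over* $L=R^Tn$, and write $L_i=R_i^Tn$ and $\widetilde U=\{R:R^Tn\in U\}$. The *precessions* $R\mapsto e^{\alpha\hat n}R$ commute with the flows of (1) and act transitively on the attitudes over each point.

*Assumption 2.* The matrices $I$ and $J_p$, $p\in\mathcal P$, span a space of dimension at least three.

If this fails, every $J_p$ lies in $\operatorname{span}\{I,J\}$ for one symmetric $J$. The configurations then share a principal axis, and $L^TJL$ is conserved under all switching.

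## III. Polhode Definitions

Let $\lambda_1\le\lambda_2\le\lambda_3$ be the eigenvalues of $J_p$, and call $p$ *triaxial* if they are distinct. The *energy* $E_p(L)=L^TJ_pL$ is constant while $p$ is held. The following facts are classical [15, §37].

1. If $\lambda_1<e<\lambda_3$ and $e\ne\lambda_2$, the level set $E_p=e$ on $S^2$ consists of two antipodal periodic orbits of (2). We reserve the word *polhode* for these orbits.
2. Each polhode encircles a unit eigenvector $v$ of $\lambda_1$ or $\lambda_3$. Those around the same $v$ form a *family*, parametrized by $e$. The period $T(e)$ is analytic and tends to infinity as $e\to\lambda_2$. The divergence is logarithmic if $p$ is triaxial.
3. The set $Z_p$ of points on no polhode is $S^2$ if $J_p$ is scalar. Otherwise it is a finite union of points and great circles, with $E_p$ constant on each circle.

The energy $E_p$ is constant on a great circle exactly when the plane of that circle cuts the ellipsoid of gyration $\{x:x^TH_p^{-1}x=1\}$ in a circle. Define

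$$\Sigma=\{\text{unit eigenvectors common to all }J_p\}\ \cup\ \{\text{points of great circles on which every }E_p\text{ is constant}\}.$$

Common eigenvectors are equilibria of (2). On a great circle of constant $E_p$ with normal $\nu$, we have $J_pL\in\operatorname{span}\{L,\nu\}$, so $\dot L\cdot\nu=0$. Each of these points and circles is therefore invariant under every flow, in both time directions.

Put $Z=\bigcap_pZ_p$. Distinct great circles meet in two points, so under Assumption 2 the set $Z\setminus\Sigma$ is finite.

A *chain* is a sequence of polhodes $\gamma_0,\dots,\gamma_k$ in which consecutive members belong to different configurations and intersect.

## IV. Switching Design and Reachability Analysis

### A. Case with the precise model

#### 1) Attitude motion of individual subsystems

*Lemma 3.* Let $\gamma$ be a polhode of $p$, and let $J_q\notin\operatorname{span}\{I,J_p\}$. Then $E_q$ is not constant on $\gamma$. At all but finitely many points of $\gamma$, a polhode of $q$ crosses $\gamma$ transversally.

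*Proof.* Suppose $E_p=e$ and $E_q=e'$ on $\gamma$. The cone over $\gamma\cup-\gamma$ is the zero set of the nonsingular indefinite form $J_p-eI$, and the form $J_q-e'I$ vanishes on it. A nondegenerate conic determines its equation up to a factor, so $J_q\in\operatorname{span}\{I,J_p\}$, a contradiction.

Thus $E_q|_\gamma$ is a nonconstant analytic function on a circle. It has finitely many critical points, and it equals an eigenvalue of $J_q$ at finitely many points. Every other point has the stated property. ∎

*Lemma 4.* One period on a polhode of energy $e$ replaces $R$ by $e^{\Theta(e)\hat n}R$, where $\Theta$ is analytic and nonconstant on each family. The attitudes over the polhode form a torus on which (1) is a linear flow with frequencies $2\pi/T$ and $\Theta/T$. If the configuration is triaxial, the functions $1,T,\Theta$ are linearly independent on every interval.

*Proof.* Let $\varphi$ be the angle of the projection of $Rv$ onto $n^\perp$, and put $L_\perp=L-(L\cdot v)v$, which does not vanish on the polhode. Since $\frac{d}{dt}Rv=R(\Omega\times v)$,

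$$\dot\varphi=\frac{L\cdot(v\times(\Omega\times v))}{|L_\perp|^2}=\frac{L_\perp^TJ_pL_\perp}{|L_\perp|^2}\ge\lambda_1>0 .$$

After one period $L$ has returned, so $R$ has precessed by $\Theta=\int_0^T\dot\varphi\,dt$. This is analytic in $e$, and it is unbounded because $\Theta\ge\lambda_1T$. For a solution $R(t)$, the map

$$(a,b)\mapsto e^{(b-a\Theta/2\pi)\hat n}R(aT/2\pi)$$

is $2\pi$-periodic in both variables and makes the flow linear with the stated frequencies.

Montgomery's formula [12] states that $\Theta=eT-A$ modulo $2\pi$, where $A$ is the signed area enclosed by the polhode. The speed $|\dot L|$ is half the norm of the spherical gradient of $E_p$, so $|A'|=T/2$. Hence $\Theta'=eT'+\beta T$ with a constant $\beta\in\{\frac12,\frac32\}$.

A relation $a+b\Theta=cT$ on an interval extends to the whole family and gives

$$(be-c)T'+b\beta T=0 .$$

If $b\ne0$, then $T$ is a multiple of $|be-c|^{-\beta}$, which cannot diverge logarithmically. So $b=0$ in the triaxial case. Then $a=c=0$, since $T$ is not constant. ∎

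#### 2) Reachability of the overall switched system

*Lemma 5.* Let $\gamma_0,\dots,\gamma_k$ be a chain in which some $\gamma_j$, $0<j<k$, crosses both of its neighbors transversally. For every $\tau$, every $R_0\in\widetilde\gamma_0$ and every $R_1\in\widetilde\gamma_k$, a $\tau$-schedule with the configurations of the chain takes $R_0$ exactly to $R_1$.

*Proof.* Replace $\gamma_j$ by the polhode of its family with energy $e$, where $e$ ranges over a small compact interval. By transversality, its two crossing points persist and depend continuously on $e$.

Follow the chain from $L_0$ to $L_1$, folding at the intersection points. Add fixed numbers of full periods so that all holding times exceed $\tau$. These times are continuous in $e$, so the final attitude is $e^{\alpha(e)\hat n}R_1$ with $\alpha$ continuous.

Now spend $r$ further periods on the $j$th polhode. The final precession angle becomes $\alpha(e)+r\Theta(e)$. By Lemma 4, its range has length greater than $2\pi$ for large $r$. It therefore contains a multiple of $2\pi$. ∎

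*Proposition 6 (reachable sets).* Fix any $\tau\ge0$.

(a) Under Assumption 2, let $L_0\notin\Sigma$. A $\tau$-schedule takes $R_0$ to $R_1$ if and only if $L_1$ lies in the same connected component of $S^2\setminus\Sigma$ as $L_0$. The first and last configurations may be prescribed.

(b) For any finite set of configurations, every attitude is reachable from every other if and only if $\Sigma=\emptyset$.

*Proof.* (a) Necessity follows from the invariance of $\Sigma$. For sufficiency, let $C$ be the component that contains $L_0$ and $L_1$.

*Step 1: reaching a polhode.* Hold the first configuration for time $\tau$. The resulting point is not in $\Sigma$, so it is not an equilibrium of some configuration $q$. Hold $q$. The points visited after time $\tau$ form an infinite subset of $C$, whereas $C\cap Z$ is finite. We can therefore stop at an attitude $R_0'$ over $C\setminus Z$.

The same argument in reverse time gives an attitude $R_1'$ over $C\setminus Z$ from which a $\tau$-schedule reaches $R_1$ in the prescribed last configuration.

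*Step 2: linking polhodes.* Call two polhodes equivalent if a chain joins them. By Assumption 2 and Lemma 3, every polhode $\gamma$ is crossed transversally by some polhode $\gamma'$. Then $\gamma'$ meets all nearby members of the family of $\gamma$, and these fill a neighborhood of $\gamma$. The union of each equivalence class is therefore open.

These unions are disjoint and cover $S^2\setminus Z$. The set $C\setminus Z$ is connected, being a connected surface minus finitely many points. It lies in a single union, so some chain $\gamma_0,\dots,\gamma_l$ has $R_0'\in\widetilde\gamma_0$ and $R_1'\in\widetilde\gamma_l$.

*Step 3: fixing the precession.* Append $\gamma',\gamma_l$ to this chain, where $\gamma'$ crosses $\gamma_l$ transversally. Lemma 5 takes $R_0'$ to $R_1'$. Concatenate the three schedules, merging consecutive holds of the same configuration.

(b) If $\Sigma=\emptyset$, then Assumption 2 holds and (a) applies. Otherwise there is an invariant point or great circle, which $L$ cannot leave. ∎

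*Remark 7.* A triaxial body has three principal axes and two central circular sections. Almost every pair of inertias therefore has $\Sigma=\emptyset$, and such pairs can be arbitrarily close to each other. An arbitrarily small two-position hinge can thus give full attitude authority.

#### 3) The least number of folds

From here on, unless stated otherwise, $\mathcal P=\{1,2\}$, Assumption 2 holds, and schedules start in configuration 1. Thus $p_k=1$ for even $k$ and $p_k=2$ for odd $k$. Let $N(R_0,R_1)$ be the least number of folds in a $\tau$-schedule from $R_0$ to $R_1$, or $\infty$ if there is none.

Brickman's theorem [13] states that the joint range of two real quadratic forms on the unit sphere of $\mathbb R^d$ is convex when $d\ge3$. Hence

$$W=\{(E_1(L),E_2(L)):L\in S^2\}$$

is compact and convex. Holding configuration 1 moves the point $(E_1,E_2)$ vertically in $W$, and holding configuration 2 moves it horizontally. The energies accessible by such a staircase are the compact intervals

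$$I_0=\{E_1(L_0)\},\qquad I_{k+1}=\{E_{p_{k+1}}(L):E_{p_k}(L)\in I_k\}. \tag{3}$$

Suppose that $L_0$ lies on a polhode $\gamma_0$ of configuration 1. Let $U_k$ be the union of the last members of all chains $\gamma_0,\dots,\gamma_k$ whose consecutive members cross transversally. Let $Q$ be a half-turn about an axis perpendicular to $n$, so that $QR_1$ lies over $-L_1$.

*Proposition 8 (least number of folds).* Let $L_0$ lie on a polhode of configuration 1.

(a) For every $\tau$ and $k\ge2$, the attitudes reached by $\tau$-schedules with $k$ folds include all attitudes over $U_k$, and all lie over the closure $\overline U_k$. The set $\overline U_k\setminus U_k$ has zero area.

(b) For $R_1$ outside a null set that does not depend on $\tau$,

$$N(R_0,R_1)=\min\{k\ge2:L_1\in U_k\}, \tag{4}$$

$$\min\{N(R_0,R_1),\,N(R_0,QR_1)\}=\min\{k\ge2:E_{p_k}(L_1)\in I_k\}. \tag{5}$$

*Proof.* (a) The first claim is Lemma 5. For the second, let $U_k'\subset U_k$ consist of the points at which a polhode of $p_{k+1}$ crosses the polhode of $p_k$ transversally. By Lemma 3, $U_k'$ is dense in $U_k$. By definition, $U_{k+1}$ is the union of the polhodes of $p_{k+1}$ through $U_k'$.

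The flow of $p_{k+1}$ maps $U_k'$ into $U_{k+1}$. By continuity it maps $\overline U_k$ into $\overline U_{k+1}$, including points on separatrices and equilibria. Induction proves the second claim. It also shows that $\overline U_k\subset\overline U_{k+1}$.

A polhode is the intersection of a level set of $E_p$ with the half-space $L\cdot v>0$. The Tarski–Seidenberg theorem therefore shows that $U_k$ is semialgebraic. For a nonempty semialgebraic set $U$, the set $\overline U\setminus U$ has smaller dimension than $U$ [16, §2.8]. This proves the third claim.

(b) The attitudes reached with at most one fold form a smooth image of a subset of $\mathbb R^2$, hence a null set. Together with (a), this proves (4).

For (5), put $D_k=E_{p_k}(U_k)$. Each regular level consists of two antipodal polhodes, so

$$U_k\cup-U_k=E_{p_k}^{-1}(D_k).$$

It suffices to show that $D_k$ is $I_k$ with finitely many points removed. This holds for $k=0$. Assume that it holds for $k$.

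We claim that $E_{p_k}^{-1}(D_k)$ is dense in $E_{p_k}^{-1}(I_k)$. For $k=0$ the two sets are equal. For $k\ge1$, the interval $I_k$ is nondegenerate by Lemma 3. A nonscalar quadratic form on $S^2$ has nowhere dense level sets and no local extrema other than its global ones, and the claim follows.

Since the energies are even, $D_{k+1}=E_{p_{k+1}}(U_k'\cup-U_k')$ is then a dense subset of $I_{k+1}$. It is semialgebraic, so it omits only finitely many points. ∎

*Remark 9.* The count is computable. With $p=p_k$ and $q=p_{k+1}$, convexity of $W$ and the minimax theorem give

$$\max I_{k+1}=\inf_{\kappa\in\mathbb R}\Big[\lambda_{\max}(J_q-\kappa J_p)+\max_{e\in I_k}\kappa e\Big].$$

Replacing $J_q$ by $-J_q$ gives $-\min I_{k+1}$. For (4), note that $\overline U_k$ is connected, by induction, and that each polhode separates the sphere. So $\overline U_k$ meets each of the at most four families of $p_k$ in a single interval of energies.

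Read as a safety statement, part (a) says that a dwell time gives no protection in torque-free flight. Up to a null set, the attitudes that $k$ folds can produce are the same for every $\tau$.

### B. Case with unknown inertia

*Proposition 10.* There is a causal switching rule that uses only $\tau$, $R_1$ and exact measurements of $R$ and $\Omega$, and that has the following property. For every $H_1,H_2$ satisfying Assumption 2, every nonzero angular momentum, and almost every $(R_0,R_1)$ with $N(R_0,R_1)<\infty$, it reaches $R_1$ exactly by a $\tau$-schedule with at most $N(R_0,R_1)+2$ folds.

*Proof.* For almost every $R_0$, the point $L_0$ lies on a polhode of each configuration. By Lemma 4, we may also assume that $\Theta\notin2\pi\mathbb Z$ on the first of these.

Hold configuration 1 until $\Omega$ first returns to its initial value, at time $T$. The axis of $R(T)R(0)^T=e^{\Theta\hat n}$ determines $\pm n$, and the inequality $n\cdot R\Omega>0$ fixes the sign. Now $L=R^Tn$ is known along the whole polhode. A polhode spans $\mathbb R^3$, so $\Omega=J_1L$ determines $J_1$.

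Fold at a return of $L$ to $L_0$ after time $\tau$. One period in configuration 2 determines $J_2$ in the same way. Unfold at a return to $L_0$ that respects the dwell time.

After these two folds the model is known, and the vehicle is again over $L_0$ in configuration 1. The sets $U_k$ depend on the initial attitude only through $L_0$. Proposition 8 completes the maneuver with $N(R_0,R_1)$ more folds. ∎

### C. Case with finite folding speed

*Proposition 11.*

(a) Let $J(s)\succ0$ be analytic on $[0,1]$. Suppose that this family satisfies Assumption 2, and define $\Sigma$ from the whole family. Replace $J_\sigma$ in (1) by $J(s(t))$, with $|\dot s|\le\bar v$. For every $\bar v>0$, any state $(R_0,s_0)$ can be steered to any $(R_1,s_1)$ such that $L_0$ and $L_1$ lie in the same component of $S^2\setminus\Sigma$.

(b) In the setting of Proposition 8, let each fold take time $\delta$, during which the inverse inertia follows a prescribed path in a fixed bounded set. For almost every $R_1$ with $N(R_0,R_1)<\infty$ and all sufficiently small $\delta$, the target is still reached exactly with $N(R_0,R_1)$ folds and holding times at least $\tau$.

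*Proof.* (a) We use two standard theorems [9].

- For analytic vector fields, the rank of the generated Lie algebra at a point equals the dimension of the orbit through that point (Nagano–Sussmann).
- A control-affine system on a connected manifold, with controls in a neighborhood of zero, is controllable if this rank is full everywhere and the recurrent points of the drift are dense (Bonnard [17]).

Write $s=(1-\cos\theta)/2$ and use $\dot\theta\in[-\bar v,\bar v]$ as the control on $\widetilde C\times S^1$, where $C$ is the component in question. By Lemma 4, the drift is quasi-periodic on a dense set. It is periodic wherever $J(s)$ is scalar.

Choose finitely many values of $s$ at which the matrices $J(s)$ span the same space as the whole family. They satisfy Assumption 2 and have the same $\Sigma$. The flow of $\partial_\theta$ changes $s$ with $R$ fixed, so Proposition 6 shows that the whole manifold is one orbit. The two theorems now apply.

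(b) By Sard's theorem, almost every $R_1$ is a regular value of each map $(t_0,\dots,t_k)\mapsto R$ from holding times to final attitudes. By (4), applied with dwell time $\tau+1$, it has a preimage with $k=N(R_0,R_1)$ and all $t_j>\tau$.

Near this preimage, the map restricts to a diffeomorphism on a small three-dimensional ball. Inserting the transitions perturbs it continuously, and uniformly by $O(\delta)$. For small $\delta$, its Brouwer degree at $R_1$ remains nonzero. ∎

## V. Fold-Aware Maneuver Planning

When the change of inertia is small, the count has an explicit limit that also accounts for the sense of the spin.

Let $J_1$ be triaxial with eigenvalues $\lambda_1<\lambda_2<\lambda_3$, and let $J_2=J_1+\varepsilon B$ with $B$ symmetric. Put $E=E_1$ and $b(L)=L^TBL$. Let $b_+(e)$ and $b_-(e)$ be the maximum and minimum of $b$ on $\{E=e\}$, and put $w=b_+-b_-$. By [13], these functions are continuous on $(\lambda_1,\lambda_3)$.

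*Proposition 12 (small folds).* Suppose that $b$ is nonconstant on each of the two great circles of $\{E=\lambda_2\}$. Let $L_0,L_1$ lie on polhodes of configuration 1, with energies $e_0,e_1$. For every $\tau$ and all $R_0,R_1$ over these points,

$$\lim_{\varepsilon\downarrow0}\varepsilon N(R_0,R_1)=2D,$$

where

$$D=\begin{cases}\left|\displaystyle\int_{e_0}^{e_1}\frac{de}{w(e)}\right| & \text{if the two polhodes are in the same family},\\[3mm] \left|\displaystyle\int_{e_0}^{\lambda_2}\frac{de}{w(e)}\right|+\left|\displaystyle\int_{\lambda_2}^{e_1}\frac{de}{w(e)}\right| & \text{otherwise}.\end{cases}$$

*Proof.* The hypothesis implies Assumption 2. Together with Lemma 3, it gives $w>0$ on $(\lambda_1,\lambda_3)$. Any two points $x,y$ visited during one hold of configuration 2 satisfy

$$E(y)-E(x)=\varepsilon\,(b(x)-b(y)). \tag{6}$$

*Lower bound.* Take a compact interval $K\subset(\lambda_1,\lambda_3)$ containing $e_0,e_1,\lambda_2$, and let $G$ be a primitive of $\mathbf 1_K/w$. By (6) and the continuity of $b_\pm$, the oscillation of $G(E)$ during a hold of configuration 2 is at most $\varepsilon(1+o(1))$, uniformly. During a hold of configuration 1 it is zero.

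A trajectory that changes family must meet $\{E=\lambda_2\}$. In either case, at least $(D-o(1))/\varepsilon$ holds of configuration 2 are needed. All but possibly the last cost two folds.

*Upper bound away from $\lambda_2$.* We construct a chain. Let $\gamma$ range over a compact part of one family. Since $b$ is even, it attains both $b_+(e)$ and $b_-(e)$ on $\gamma$.

Fold at a point where $b=b_+(e)$. For small $\varepsilon$, the new orbit is a polhode uniformly close to $\gamma$. By (6), it meets every member of the family of $\gamma$ with energy between $e$ and $e+\varepsilon(w(e)-o(1))$. Folding where $b=b_-(e)$ lowers the energy in the same way. Moving between two energies in this compact part thus takes at most $(|\Delta G|+o(1))/\varepsilon$ pairs of folds.

*Crossing $\lambda_2$.* The set $\{E=\lambda_2\}$ consists of four arcs joining the two ends of the intermediate axis. Each family below $\lambda_2$ borders each family above $\lambda_2$ along one of these arcs.

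On each arc, $b$ is nonconstant and has equal values at the two ends. Its derivative along the flow of $J_1$ therefore takes both signs. Choose a point where the sign is the desired one. By (6), a segment of fixed duration of the flow of $J_2$ near that point changes $E$ monotonically by at least $c\varepsilon$, where $c>0$ is independent of small $\varepsilon$.

For small $\eta$, every polhode of the two adjacent families with $|e-\lambda_2|\le\eta$ passes near the chosen point. By Lemma 3, we can fold there onto a polhode of configuration 2. We can also avoid unfolding at $E=\lambda_2$. Hence $O(1+\eta/\varepsilon)$ pairs of folds cross the band $|E-\lambda_2|\le\eta$ into the chosen adjacent family. At most two crossings connect any two families.

Finally, append two polhodes as in Step 3 of Proposition 6 and apply Lemma 5. This gives $\limsup\varepsilon N\le2D+O(\eta)$. Let $\eta\to0$. ∎

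A vehicle approaching an opening must also reach its target attitude at the right instant.

*Proposition 13 (prescribed arrival time).* In the setting of Proposition 8, let at least one configuration be triaxial, let $k\ge3$, and let $L_1\in U_k$. For every sufficiently large $t$, a $\tau$-schedule with $k$ folds reaches $R_1$ exactly at time $t$.

*Proof.* In a transversal chain from $L_0$ to $L_1$, vary the energies $e,e'$ of $\gamma_1,\gamma_2$, and add $r$ periods on each. As in Lemma 5, the total time and the final precession angle form a pair $F_0+rF$, where $F_0$ is continuous and

$$F(e,e')=\big(T_{\gamma_1}(e)+T_{\gamma_2}(e'),\ \Theta_{\gamma_1}(e)+\Theta_{\gamma_2}(e')\big).$$

Neither period function is constant. If the Jacobian of $F$ vanished identically, $\Theta'$ would be a constant multiple of $T'$ on the triaxial family, contrary to Lemma 4. So $F$ is a local diffeomorphism at some admissible point, with value $(T_*,\Theta_*)$.

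By degree theory, there is $c>0$ such that, for large $r$, the image of $F_0+rF$ contains the disc of radius $cr$ about $r(T_*,\Theta_*)$. For large $t$ and $r=\lfloor t/T_*\rfloor$, this disc contains a point $(t,2\pi j)$ with $j\in\mathbb Z$. ∎

Now consider $M$ vehicles that receive the same switching signal. Each has its own inertias and its own nonzero angular momentum. The vehicles may be identical.

*Proposition 14 (fleets).* Suppose that each vehicle has two triaxial configurations satisfying Assumption 2. For almost every tuple of initial attitudes, every $\tau$ and every $k\ge0$, the closure of the set reached by common $\tau$-schedules with $k$ folds is

$$\{(R^1,\dots,R^M):R^i\text{ lies over }\overline U{}^{\,i}_k\text{ for every }i\}. \tag{7}$$

In particular, if vehicle $i$ alone can reach its target with $k_i$ folds, then one schedule with $\max_ik_i$ folds brings all vehicles arbitrarily close to their targets.

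*Proof.* Call a tuple of polhodes *nonresonant* if its $2M$ frequencies from Lemma 4 are rationally independent. By Kronecker's theorem, the joint motion for $t\ge\tau$ is then dense in the product of the $M$ tori.

A resonance is an equation

$$\sum_i\frac{2\pi a_i+b_i\Theta_i(e_i)}{T_i(e_i)}=0$$

with integers $a_i,b_i$ not all zero. By Lemma 4, each summand with $(a_i,b_i)\ne0$ is a nonconstant analytic function of its own variable. Almost every tuple of energies is therefore nonresonant. This proves the claim for $k=0$.

Let $\mathcal C_k$ denote the closure in question, and assume that it equals (7). By continuity, the joint flow of $p_{k+1}$ over any time $t\ge\tau$ maps $\mathcal C_k$ into $\mathcal C_{k+1}$.

Take a tuple of points in the sets $U_k'$ from the proof of Proposition 8. Moving each point slightly along its current polhode varies the next energies independently over open intervals. Arbitrarily close tuples therefore lie on nonresonant polhodes of $p_{k+1}$. The whole product torus over each such tuple lies in $\mathcal C_{k+1}$. These tori are dense in the set (7) for $k+1$.

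The reverse inclusion and the nesting $\overline U_k\subset\overline U_{k+1}$ were shown in the proof of Proposition 8. The nesting gives the last statement. ∎

## VI. Results and Discussion

*The vehicle of [1].* Take the two inertias simulated there, expressed in the frame of (1). In units of $10^{-4}\,\mathrm{kg\,m^2}$,

$$H_1=\begin{bmatrix}123&-6&10\\-6&272&0\\10&0&381\end{bmatrix},\qquad H_2=\begin{bmatrix}114&-1&5\\-1&152&0\\5&0&253\end{bmatrix}.$$

A common eigenvector would lie in the kernel of $H_1H_2-H_2H_1$, which is spanned by $(20,100,79)^T$. But $H_2$ maps this vector to $(2575,15180,20087)^T$, so there is none.

The normals of the circular sections make angles of about $26^\circ$ and $47^\circ$ with the respective axes of least inertia. These axes differ by about $1^\circ$, so no section is shared. Hence $\Sigma=\emptyset$, and this vehicle, when spinning freely, can reach every attitude by folding alone.

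*Symmetric designs.* If $J_1,J_2$ are diagonal and satisfy Assumption 2, then together with $I$ they span all diagonal matrices. So $\Sigma$ consists of the six principal directions, and all attitudes not over these points are mutually reachable.

For diagonal $B$, the joint range of $(E,b)$ is a triangle and $w$ is piecewise linear. By Proposition 12, reversing a spin with $\lambda_1<e_0<\lambda_2$, so that $L_1=-L_0$, takes

$$N\sim\frac{4(\lambda_2-\lambda_1)}{\varepsilon\,w(\lambda_2)}\log\frac{\lambda_2-\lambda_1}{e_0-\lambda_1}\qquad(\varepsilon\downarrow0).$$

*A design needing only two folds.* Let the two configurations be nonspherical and axisymmetric about perpendicular axes. Any two polhodes of the first are crossed transversally by a polhode of the second close to its equator. By Lemma 5, two folds join almost any two attitudes. By (4), no design does better.

*The circular-section condition is needed.* Let $\mathbf e_i$ be the standard basis, and put $J_p=I+\varepsilon(\mathbf e_3\mathbf e_p^T+\mathbf e_p\mathbf e_3^T)$ for $p=1,2$ and small $\varepsilon>0$. These matrices have no common eigenvector. Yet the circle $L\cdot\mathbf e_3=0$ is invariant, and no schedule crosses it.

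## VII. Conclusion

For a freely spinning foldable vehicle, the switching signal is a complete attitude actuator unless the configurations share a principal axis or a circular section. For two independent configurations, the least number of folds is given almost everywhere by (4) and (5), and it is independent of the dwell time.

The results minimize folds rather than time, and the holding times can be long, especially for fleets. They exclude aerodynamic torque and measurement noise. Minimum-time schedules, and their combination with limited rotor torque, remain open.

## References

[1] K. Patnaik and W. Zhang, "Adaptive attitude control for foldable quadrotors," arXiv:2209.08676, 2022.

[2] D. Falanga, K. Kleber, S. Mintchev, D. Floreano, and D. Scaramuzza, "The foldable drone: A morphing quadrotor that can squeeze and fly," *IEEE Robot. Autom. Lett.*, vol. 4, 2019.

[3] P. M. Trivailo and H. Kojima, "Discovering method of control of the 'Dzhanibekov's effect' and proposing its applications for the possible future space missions," *Trans. JSASS Aerospace Tech. Japan*, vol. 17, 2019.

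[4] B. Pugner, J. Derickson, W. L. Weaver, A. H. Persad, and K. S. Das, "Tunable inertia controls rigid-body flipping in microgravity," arXiv:2611.40127, 2026.

[5] I. Ostanin and M. Sperl, "Arbitrary controlled re-orientation of a spinning body by evolving its tensor of inertia," arXiv:2311.17933, 2023.

[6] Y. Tanaka, A. Zhu, and D. Hong, "Tethered variable inertial attitude control mechanisms through a modular jumping limbed robot," arXiv:2501.10156, 2025.

[7] H. R. Dullin and W. Tong, "Twisting somersault," *SIAM J. Appl. Dyn. Syst.*, vol. 15, 2016.

[8] J. Bao and A. Neishtadt, "Separatrix crossing in rotation of a body with changing geometry of masses," arXiv:1712.05357, 2017.

[9] V. Jurdjevic, *Geometric Control Theory*. Cambridge University Press, 1997.

[10] F. Lowenthal, "Uniform finite generation of the rotation group," *Rocky Mountain J. Math.*, vol. 1, 1971.

[11] A. Agrachev, Yu. Baryshnikov, and A. Sarychev, "Ensemble controllability by Lie algebraic methods," arXiv:1603.07133, 2016.

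[12] R. Montgomery, "How much does the rigid body rotate? A Berry's phase from the 18th century," *Amer. J. Phys.*, vol. 59, 1991.

[13] L. Brickman, "On the field of values of a matrix," *Proc. Amer. Math. Soc.*, vol. 12, 1961.

[14] R. G. Littlejohn and M. Reinsch, "Gauge fields in the separation of rotations and internal motions in the n-body problem," *Rev. Mod. Phys.*, vol. 69, 1997.

[15] L. D. Landau and E. M. Lifshitz, *Mechanics*, 3rd ed. Pergamon, 1976.

[16] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[17] B. Bonnard, "Contrôlabilité des systèmes non linéaires," *C. R. Acad. Sci. Paris*, vol. 292, 1981.
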